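\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Lo}{\mathcal L}

\begin{document}

\begin{center}
{\Large\bf Maximum principle for variational problems\\ with integral constraints of the first kind}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract}: We determine the continuous kernels $k$ for which a constraint $\int k(\tau,t)g(t,x,u)\,dt=b(\tau)$ is compatible with the maximum principle, whatever the criterion and the right-hand side. The solutions considered are nondegenerate: at no instant do the values of $g$ over the control set lie in a hyperplane. Let $E$ be the closed span in $L^1$ of the sections of the kernel. All such optimal sliding regimes satisfy the maximum principle with a multiplier from $E$ if and only if $E$ is reflexive, and one linear test problem decides this. For a scalar periodic convolution the same criterion holds for ordinary controls with an arbitrary compact control set, and it means that the spectrum of the kernel is a $\Lambda(1)$ set. The multiplier is always generated by a function of $\tau$ only for kernels of finite rank. If the optimal sliding regime is piecewise continuous, a multiplier in the form of a measure exists for every kernel.}

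\section*{1. Introduction}

The maximum principle \cite{Pontr} was first proved for differential equations with finitely many endpoint conditions. A.M. Tsirlin \cite{Ts} proposed a canonical form of variational problems, in which every constraint is a family of integral equalities indexed by a second time $\tau$. The Lagrange function $R$ is then assembled from a table, with one term for each constraint. A canonical constraint need not contain the $\delta$-function term that makes it an equation for the state. Without this term it is an equation of the first kind, for example
$$
\int_0^T k(\tau,t)\,g(t,x(t),u(t))\,dt=b(\tau),\qquad \tau\in[0,T].
$$
Theorem 1 of \cite{Ts} asserts that a continuous multiplier exists for such constraints too, with no condition on the kernel or on $b$. This is not true in general (Section 4.2). We ask for which kernels it is true, that is, which constraints of this form can be entered in the table unconditionally.

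Yu.V. Egorov \cite{Eg} showed that infinitely many equality constraints can destroy the maximum principle. The standard remedy is to require that the set of variations have finite codimension in the target space. It was developed by Fattorini \cite{Fa1}, by Li and Yong \cite{LY}, and recently by Liu, L\"u, Zhang and Zhang \cite{LLZZ}. This condition is only sufficient. In the target spaces $C$ and $L^2$ it fails for every continuous kernel of infinite rank, because the integral operator is compact. For linear evolution equations Fattorini \cite{Fa2} normed the targets by the amplitude of the control that reaches them, at the price of multipliers with singular parts. We use both ideas in the proofs of sufficiency.

The main result is a condition that is necessary as well as sufficient. Nondegenerate optimal sliding regimes always obey the maximum principle exactly when the span of the kernel in $L^1$ is reflexive (Theorem 1). For problems of least amplitude, where only a supporting functional is sought, the link with reflexivity is James's theorem \cite{Ja}. That theorem does not give our result, since a right-hand side without a supporting functional may still have a multiplier with $\lambda_0=1$. We exclude both kinds of multipliers by a direct construction.

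For scalar periodic convolutions the criterion also covers ordinary controls, with no assumption of convexity or well-posedness (Theorem 3). The validity of the maximum principle then becomes a question about thin sets in harmonic analysis. For the frequencies $n^2$ of a vibrating beam it is equivalent to the $\Lambda(1)$ case of Rudin's problem on the squares \cite{Ru}.

Finally, for the piecewise continuous regimes used in \cite{Ts}, under the same nondegeneracy, we prove a maximum principle with a measure multiplier that holds for every kernel (Theorem 2). The closest results known to us concern a pointwise mixed constraint and go back to Dubovitskii and Milyutin, see \cite{DO}.

We treat only constraints in the product form displayed above, with a finite-dimensional $g$. All proofs are collected in the Appendix.

\section*{2. Constraints of the first kind and their equivalent forms}

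\subsection*{2.1. The space of a kernel}

Let $k(\tau,t)$ be a continuous real $m\times d$ matrix on $[0,T]^2$, and put
$$
(Kw)(\tau)=\int_0^T k(\tau,t)w(t)\,dt .
$$

Definition 1: \textit{The space $E$ of the kernel is the closed linear span in $L^1(0,T;\R^d)$ of the rows of the matrices $k(\tau,\cdot)$, $\tau\in[0,T]$.}

By the Hahn--Banach theorem, $\psi\in E$ if and only if $\int\psi\cdot w\,dt=0$ for all bounded $w$ with $Kw=0$. Thus $E$ consists of all integrable multipliers that produce a vanishing term in the sense of \cite[Section 2.1]{Ts}. It does not change when the constraint is replaced by an equivalent linear one. By the Dunford--Pettis theorem, $E$ is reflexive if and only if its unit ball is uniformly integrable.

\subsection*{2.2. The variational problem}

Let $V$ be a compact subset of a Euclidean space. A \textit{sliding regime} is a pair $(x,P)$, where $x\in C([0,T];\R^n)$ and $P=(P_t)$ is a weakly measurable family of probability measures on $V$. An \textit{ordinary control} corresponds to $P_t=\delta_{u(t)}$ with measurable $u$. We write
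$$
\varphi[x,P](t)=\int_V\varphi(t,x(t),u)\,P_t(du).
$$
The problem is
\begin{equation}\label{I}
I=\int_0^T f_0[x,P]\,dt\to\max
\end{equation}
subject to
\begin{equation}\label{second}
x(\tau)=x_0(\tau)+\int_0^T h(\tau,t)f[x,P](t)\,dt,\qquad \int_0^T f_1[x,P]\,dt=0,
\end{equation}
\begin{equation}\label{first}
K\,g[x,P]=b .
\end{equation}
The functions $f_0,f,f_1,g$ take values in $\R,\R^n,\R^l,\R^d$ and are continuous together with their derivatives in $x$. The function $x_0$ is continuous. The matrix $h$ is bounded and Borel, and $\tau\mapsto h(\tau,\cdot)$ is continuous into $L^1$. So (\ref{second}) includes differential equations with endpoint conditions, as well as Volterra and Fredholm equations of Hammerstein type. Unique solvability is not assumed. The state and either condition in (\ref{second}) may be absent.

Definition 2: \textit{A regime $(x^*,P^*)$ is nondegenerate if for every $t\in[0,T]$ the set $g(t,x^*(t),V)$ is not contained in an affine hyperplane of $\R^d$.}

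For $d=1$ this says that $g(t,x^*(t),\cdot)$ is never constant.

Given $\lambda_0\ge0$, $\mu\in\R^l$ and an $\R^n$-valued measure $\lambda$ on $[0,T]$, put
$$
H(t,x,u)=\lambda_0f_0+p(t)\cdot f+\mu\cdot f_1,\qquad p(t)=\int h(\tau,t)^{\top}d\lambda(\tau).
$$
An absolutely continuous measure is identified with its density.

Definition 3: \textit{A regime $(x^*,P^*)$ satisfies the maximum principle if there exist $\lambda_0\ge0$, $\mu$, $\lambda\in L^1$ and $\psi\in E$, not all zero, such that the function}
$$
R=H(t,x,u)-\lambda(t)\cdot x+\psi(t)\cdot g(t,x,u)
$$
\textit{obeys, for almost all $t$, the conditions}
\begin{equation}\label{MP}
R_x[x^*,P^*](t)=0,\qquad \operatorname{supp}P^*_t\subset\operatorname*{arg\,max}_{u\in V}R(t,x^*(t),u).
\end{equation}

The Lagrange function of \cite{Ts} is the special case
\begin{equation}\label{kappa}
\psi(t)=\int_0^T k(\tau,t)^{\top}\kappa(\tau)\,d\tau
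\end{equation}
with continuous $\kappa$. We require nontriviality of $\psi$ rather than of $\kappa$, since a nonzero $\kappa$ with $\psi=0$ carries no information.

\section*{3. Optimality conditions for sliding regimes}

\subsection*{3.1. The test problem}

Let $V$ be the closed unit ball of $\R^d\times\R$, write $u=(v,v_0)$, and consider
\begin{equation}\label{test}
\int_0^T v_0\,dt\to\max,\qquad Kv=b,\qquad |v|^2+v_0^2\le1 .
\end{equation}
All its regimes are nondegenerate. The problem is linear, so a sliding regime has the same value as its mean. By weak$^*$ compactness an optimal ordinary control exists for every feasible $b$. Put
$$
\beta(z)=\frac{z}{\sqrt{1+|z|^2}},\qquad z\in\R^d .
$$
This is the gradient of a strictly convex function. Hence $(\beta(z)-\beta(z'))\cdot(z-z')>0$ for $z\ne z'$.

Lemma 1: \textit{Let $b=Kw$, where $|w(t)|<1$ almost everywhere. If an admissible regime of (\ref{test}) satisfies the maximum principle, then $\lambda_0>0$. After the normalization $\lambda_0=1$ we have $K\beta(\psi)=b$.}

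\subsection*{3.2. The criterion}

\textbf{Theorem 1 (kernels that admit the maximum principle).} \textit{For a continuous kernel $k$ the following statements are equivalent.}

1. \textit{The space $E$ is reflexive.}

2. \textit{In every problem (\ref{I})--(\ref{first}) with the kernel $k$, every nondegenerate optimal sliding regime satisfies the maximum principle.}

3. \textit{For every feasible $b$, some optimal solution of (\ref{test}) satisfies the maximum principle.}

\noindent\textit{If $E$ is not reflexive, the right-hand sides for which statement 3 fails are dense, in the uniform norm, among the feasible ones.}

Multipliers of the form (\ref{kappa}) suffice much less often. The next statement is a version, for bounded controls, of the classical closed range obstruction \cite{Ku}.

\textbf{Statement.} \textit{If $\dim E<\infty$, then every $\psi\in E$ has the form (\ref{kappa}). If $\dim E=\infty$, then for some $b$ the problem (\ref{test}) has a continuous optimal control that satisfies the maximum principle, but with no multiplier of the form (\ref{kappa}), even if $\kappa\,d\tau$ is replaced by a measure.}

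\subsection*{3.3. Piecewise continuous regimes}

Cut $[0,T]$ at finitely many points, and let $\Delta$ be the disjoint union of the closed intervals obtained. We call a regime \textit{piecewise continuous} if $t\mapsto P_t$ has a weakly continuous version on some such $\Delta$. This includes the regimes $\sum\gamma_\nu(t)\delta_{u^\nu(t)}$ with piecewise continuous weights and basic values. We shall use the following condition on the kernel.

\medskip
(R) \textit{If $\psi_i\in E$ are bounded in $L^1$ and $\int_0^s\psi_i\,dt$ converges for every $s$, then the limit equals $\int_0^s\psi\,dt$ for some $\psi\in E$.}
\medskip

\noindent It is a property of the F. and M. Riesz type, and it is strictly weaker than reflexivity (Section 4.2).

\textbf{Theorem 2 (piecewise continuous regimes).} \textit{Let $k$ be any continuous kernel. Let $(x^*,P^*)$ be nondegenerate, piecewise continuous, and optimal among all sliding regimes. Then there exist $\lambda_0\ge0$, $\mu$, a measure $\lambda$ on $[0,T]$ and a measure $\psi$ on $\Delta$, not all zero, with the following properties.}

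1. \textit{The measure $\psi$ is the weak$^*$ limit on $\Delta$ of a sequence from $E$ that is bounded in $L^1$.}

2. \textit{As measures on $[0,T]$,}
$$
d\lambda=H_x[x^*,P^*]\,dt+g_x[x^*,P^*]^{\top}d\psi .
$$

3. \textit{For every $v\in V$, as measures on $\Delta$,}
$$
\bigl(H(t,x^*,v)-H[x^*,P^*]\bigr)\,dt+\bigl(g(t,x^*,v)-g[x^*,P^*]\bigr)\cdot d\psi\le0 .
$$
\textit{If (R) holds, the regime satisfies the maximum principle of Definition 3.}

We do not claim that (R) is necessary for the last assertion.

\section*{4. Maximum principle for ordinary controls}

\subsection*{4.1. Periodic convolutions}

Theorems 1 and 2 apply to an ordinary control if it is optimal among sliding regimes. In \cite{Ts} this is secured by assuming that the problem is well-posed. For periodic convolutions no such assumption is needed.

Let $m=d=1$ and $T=2\pi$, and let the kernel be $k(\tau-t)$ with $k$ continuous and $2\pi$-periodic. Its spectrum is $\Lambda=\{j\in\mathbb Z:\hat k(j)\ne0\}$, and $E$ consists of all real integrable functions with spectrum in $\Lambda$. A set of integers is a $\Lambda(p)$ set \cite{Ru} if, for some $0<q<p$, the norms of $L^p$ and $L^q$ are equivalent on the trigonometric polynomials with spectrum in it. By a theorem of Bachelis and Ebenstein \cite{BE}, three conditions are equivalent: $E$ is reflexive; $\Lambda$ is a $\Lambda(1)$ set; $\Lambda$ is a $\Lambda(p)$ set for some $p>1$.

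\textbf{Theorem 3 (ordinary controls).} \textit{For a scalar periodic convolution the following statements are equivalent.}

1. \textit{The spectrum is a $\Lambda(1)$ set.}

2. \textit{In every problem (\ref{I})--(\ref{first}) with this kernel, every nondegenerate process that is optimal among ordinary controls satisfies the maximum principle.}

\subsection*{4.2. Examples}

Table 1 shows which form of the maximum principle holds for all nondegenerate optimal sliding regimes in all problems with a given kernel. In rows 2--4 we take $T=2\pi$, and
$$
\Lambda_0=\{4^n+4i+1:\ n\ge1,\ 0\le i\le n\}.
$$

\medskip
{\footnotesize
Table 1.
\begin{center}
\textbf{Kernels and their multipliers}\\[2mm]
\begin{tabular}{|l|l|c|c|c|}
\hline
 & Kernel & $\psi$ of the & $\psi\in E$, & $\psi\in E$, piecewise\\
 & & form (\ref{kappa}) & all regimes & continuous regimes\\
\hline
1 & finite rank & yes & yes & yes\\
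2 & $\sum_n2^{-n}\cos2^n(\tau-t)$ & no & yes & yes\\
3 & $\sum_n2^{-n}\cos n^2(\tau-t)$ & no & iff $\{n^2\}$ is $\Lambda(1)$ & yes\\
4 & $\sum_{j\in\Lambda_0}2^{-j}\cos j(\tau-t)$ & no & no & yes\\
5 & $e^{\tau t}$, causal convolutions & no & no & no\\
\hline
\end{tabular}
\end{center}}

\textbf{Kernels that determine the input.} Let $k=e^{\tau t}$, $T=1$, and $b=K(\cos t)$ in (\ref{test}). The operator $K$ is injective, so the optimal control is $(\cos t,\sin t)$. By Lemma 1 the multiplier would be $\psi=\cot t$, which is not integrable. Here $\kappa\ne0$ implies $\psi\ne0$ in (\ref{kappa}). So Theorem 1 of \cite{Ts} fails in a problem with analytic data and an analytic solution.

The same happens for a nonzero scalar causal convolution $k(\tau-t)$ with prescribed output. By Titchmarsh's theorem, $Kw$ determines $w$ exactly on $(0,T-\alpha)$, where $\alpha=\inf\operatorname{supp}k<T$. It remains to take $b=K(\cos(t/T))$.

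\textbf{Lacunary spectra and the squares.} The set $\{\pm2^n\}$ is a $\Lambda(p)$ set for all $p$ \cite{Ru}. So row 2 is a constraint of infinite rank for which the maximum principle needs no condition on $b$.

Row 3 fixes the Fourier coefficients of $g$ at the frequencies $\pm n^2$. This is the constraint that arises when a hinged beam is steered to a given state in time $2\pi$ by a scalar input. If $\{n^2\}$ is a $\Lambda(p)$ set with $p>1$, then so is $\{\pm n^2\}$, by the boundedness of the Riesz projection. Hence, for this kernel, statement 2 of Theorem 3 is equivalent to the squares being a $\Lambda(1)$ set. We do not decide this question. For recent work on the exponent $p=4$ see \cite{Sq}.

The last column in rows 3 and 4 follows from Theorem 2 and the next lemma, whose proof uses the localization argument of Y. Meyer \cite{Me}.

Lemma 2: \textit{Suppose that every positive $j\in\Lambda$ has the form $2^a(4i+1)$, and that $\sum_{j\in\Lambda,\,j>0}1/j<\infty$. Then (R) holds.}

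The set $\Lambda_0$ contains arbitrarily long arithmetic progressions, so in row 4 the space $E$ is not reflexive (see the proof of Theorem 3). For this kernel the maximum principle holds for piecewise continuous regimes and fails for some measurable ones.

\textbf{The role of the assumptions.} Let $T=2$. For $n\ge1$ put $\phi_n(t)=\sin n\pi t$ on $[0,1]$ and $\phi_n(t)=\sin2^n\pi t$ on $[1,2]$. Let
$$
k(\tau,t)=\sum_n2^{-n}\sin(n\pi\tau/2)\,\phi_n(t).
$$
By lacunarity on $[1,2]$, the $L^1$ norm of $\sum a_n\phi_n$ is equivalent to the $\ell^2$ norm of $(a_n)$. So $E$ is reflexive, and an element of $E$ that vanishes on $[0,1]$ is zero.

(a) \textit{Nondegeneracy cannot be dropped.} In (\ref{test}) replace the constraint by $K\bigl((1-t)_+(v-\cos t)\bigr)=0$. On $(0,1)$ the optimal control is $(\cos t,\sin t)$, and (\ref{MP}) gives $(1-t)\psi=\lambda_0\cot t$ there. Hence $\lambda_0=0$ and $\psi=0$.

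(b) \textit{For general kernels, reflexivity does not suffice for ordinary controls.} Take $V=\{-1,0,1\}$, $g=u$, $b=0$ and $f_0=(1-2t)u^2$. By Parseval's identity on $[0,1]$ and Bessel's inequality on $[1,2]$, the constraint implies $\int_0^1u^2dt\le\int_1^2u^2dt$. Hence $I\le0$, and $u=0$ is optimal. But (\ref{MP}) gives $|\psi|\le\lambda_0(2t-1)$, so again $\lambda_0=0$ and $\psi=0$.

(c) \textit{Constraints cannot be checked one at a time.} Add a second constraint on the same $g$, with $\phi_n$ replaced by $\phi_n1_{[1,2]}$. Its space is also reflexive. The space of the two constraints together contains $L^1(0,1)$, so statement 2 of Theorem 1 fails for the pair.

\begin{flushright}
{\bf APPENDIX}
\end{flushright}

\textbf{Proof of Lemma 1.} Here $R=\lambda_0v_0+\psi\cdot v$. Let $w^*$ be the mean of $v$ in the given regime. Since $Kw^*=Kw$ and $\psi\in E$, we have $\int\psi\cdot w^*dt=\int\psi\cdot w\,dt$. If $\lambda_0=0$, then $\psi\ne0$, and (\ref{MP}) gives
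$$
\int\psi\cdot w^*dt=\int|\psi|\,dt>\int\psi\cdot w\,dt,
$$
a contradiction. For $\lambda_0=1$ the only maximizer of $R$ has $v=\beta(\psi)$. Hence $w^*=\beta(\psi)$. \hfill$\square$

\medskip
\textbf{An abstract multiplier rule.} The following lemma is the finite codimension scheme of \cite{Fa1,LY,LLZZ}. We prove it in the form we need.

Lemma 3: \textit{Let $(Z,\varrho)$ be a complete metric space, $Y$ a Banach space, and $\F=(I,F):Z\to\R\times Y$ a continuous map. Let $z^*$ maximize $I$ subject to $F=0$. Suppose that nonempty bounded convex sets $D(z)\subset\R\times Y$ and a constant $C$ have the following properties.}

(a) \textit{For every $z$ and $\eta\in D(z)$ there are points $z_s$, $0<s<1$, with $\varrho(z_s,z)\le Cs$ and $\F(z_s)=\F(z)+s\eta+o(s)$.}

(b) \textit{$\sup_{\eta\in D(z^*)}\operatorname{dist}(\eta,D(z))\to0$ as $z\to z^*$.}

(c) \textit{The projection of $D(z^*)$ to $Y$ contains a translate of a ball of a closed subspace $Y_0$ of finite codimension.}

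\noindent\textit{Then there is a nonzero pair $(\lambda_0,y^*)\in[0,\infty)\times Y^*$ such that $\lambda_0\eta_0+y^*(\eta_1)\le0$ for all $(\eta_0,\eta_1)\in D(z^*)$.}

Proof. For $\epsilon>0$ put
$$
\Phi(\eta_0,\eta_1)=(I(z^*)+\epsilon^2-\eta_0)_++\|\eta_1\| .
$$
The function $\Phi\circ\F$ is positive and equals $\epsilon^2$ at $z^*$. By Ekeland's principle \cite{Ek} there is $z_\epsilon$ with $\varrho(z_\epsilon,z^*)\le\epsilon$ that minimizes $\Phi\circ\F+\epsilon\varrho(\cdot,z_\epsilon)$. By (a), the derivative of $\Phi$ at $\F(z_\epsilon)$ in any direction from $D(z_\epsilon)$ is at least $-C\epsilon$. The subdifferential of $\Phi$ is convex and weak$^*$ compact. So the minimax theorem gives one subgradient $-(\lambda_0^\epsilon,y_\epsilon^*)$ with
$$
\lambda_0^\epsilon\eta_0+y^*_\epsilon(\eta_1)\le C\epsilon\qquad\text{on }D(z_\epsilon).
$$
Here $\lambda_0^\epsilon\ge0$, and $\max(\lambda^\epsilon_0,\|y^*_\epsilon\|)=1$ because $\Phi(\F(z_\epsilon))>0$. By (b) the same inequality holds uniformly on $D(z^*)$ with $o(1)$ on the right. Therefore every weak$^*$ cluster point as $\epsilon\to0$ satisfies the required inequality.

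Suppose that a subnet converges weak$^*$ to zero. Along it $\lambda_0^\epsilon\to0$, and (c) together with the boundedness of $D(z^*)$ gives $\|y_\epsilon^*|_{Y_0}\|\to0$. On a finite-dimensional complement of $Y_0$, weak$^*$ convergence is norm convergence. So $\|y_\epsilon^*\|\to0$, which contradicts the normalization. \hfill$\square$

\medskip
\textbf{Multipliers for an arbitrary kernel.} Let $z^*=(x^*,P^*)$ be a nondegenerate optimal sliding regime, and put $w^*=g[x^*,P^*]$. Define $Q:L^\infty\to E^*$ by $(Qy)(\psi)=\int\psi\cdot y\,dt$. This operator is onto by the Hahn--Banach theorem, and (\ref{first}) is equivalent to $Qg[x,P]=Qw^*$. Put $Y=C([0,T];\R^n)\times\R^l\times E^*$ and $\varphi=(f_0,f,f_1,g)$. Define
$$
\Lo(y_0,y_1,y_2,y_3)=\Bigl(\int y_0\,dt,\ \int h(\cdot,t)y_1(t)\,dt,\ \int y_2\,dt,\ Qy_3\Bigr),
$$
$$
\F(x,P)=(I,F)(x,P)=\Lo\varphi[x,P]+(0,\ x_0-x,\ 0,\ -Qw^*).
$$
The set $\{h(\tau,\cdot)\}$ is compact in $L^1$, so the second component of $\Lo$ is a compact operator from $L^\infty$ to $C$.

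The families $P$ form a closed convex set $\mathcal P$ in the dual $\mathcal M$ of $L^1(0,T;C(V))$. The map $\F$ is defined on all of $C\times\mathcal M$ and is continuously differentiable there. Indeed, $x\mapsto\varphi(\cdot,x(\cdot),\cdot)$ is continuously differentiable into $C([0,T]\times V)$, and the pairing with $P$ is a bounded bilinear map into $L^\infty$. Let $Z=C\times\mathcal P$ with the norm metric, and for $z=(x,P)$ let
\begin{equation}\label{D}
D(z)=\{\F'(z)(\xi,P'-P):\ \|\xi\|_\infty\le1,\ P'\in\mathcal P\}.
\end{equation}
Condition (a) of Lemma 3 holds with $z_s=(x+s\xi,P+s(P'-P))$. Condition (b) follows from the continuity of $\F'$.

We verify (c). By nondegeneracy and the compactness of $[0,T]$, there is a finite set $V_0\subset V$ such that $g(t,x^*(t),V_0)$ affinely spans $\R^d$ for every $t$. Let $P^0$ be the uniform distribution on $V_0$. Integration of $g(t,x^*(t),\cdot)$ maps the signed measures on $V_0$ of total mass zero onto $\R^d$, and it has a right inverse that is continuous in $t$. This gives a bounded operator $S:L^\infty\to\mathcal M$ such that $g[x^*,Sy]=y$, and $P^0+Sy\in\mathcal P$ for small $\|y\|_\infty$.

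The operator $A(\xi,y)=F'(z^*)(\xi,Sy)$ differs by a compact operator from
$$
(\xi,y)\mapsto\bigl(-\xi,\ 0,\ Q(g_x[x^*,P^*]\xi+y)\bigr).
$$
The latter has the range $C\times\{0\}\times E^*$, which is closed and of finite codimension. This property is preserved by compact perturbations \cite[Theorem IV.5.26]{Ka}. The projection of $D(z^*)$ contains $F'(z^*)(0,P^0-P^*)+A(\xi,y)$ for all small $(\xi,y)$. So (c) follows from the open mapping theorem.

Lemma 3 now gives $\lambda_0\ge0$, a measure $\lambda$, a vector $\mu$ and $\Psi\in E^{**}$, not all zero. Taking first $P'=P^*$ and then $\xi=0$ in (\ref{D}), we obtain, for all $\xi\in C$ and $P'\in\mathcal P$,
\begin{equation}\label{adj}
\int\xi\cdot d\lambda=\int H_x[x^*,P^*]\cdot\xi\,dt+\Psi Q\bigl(g_x[x^*,P^*]\xi\bigr),
\end{equation}
\begin{equation}\label{max}
\int\bigl(H[x^*,P']-H[x^*,P^*]\bigr)dt+\Psi Q\bigl(g[x^*,P']-w^*\bigr)\le0 .
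\end{equation}

\textbf{Proof of Theorem 1.} $1\Rightarrow2$. If $E$ is reflexive, then $\Psi$ is an element $\psi\in E$. By (\ref{adj}), $\lambda$ is absolutely continuous and $R_x[x^*,P^*]=0$. In (\ref{max}) take
\begin{equation}\label{theta}
P'_t=(1-\theta(t))P^*_t+\theta(t)\delta_v,\qquad 0\le\theta\le1,\quad v\in V .
\end{equation}
Since $\theta$ is arbitrary, $R(t,x^*,v)\le R[x^*,P^*](t)$ almost everywhere. Using a countable dense set of points $v$ and the continuity of $R$ in $v$, we get (\ref{MP}).

$2\Rightarrow3$ is clear.

$3\Rightarrow1$. Suppose that $E$ is not reflexive. We first recall a construction of Kadec and Pe\l czy\'nski \cite{KP}. The unit ball of $E$ is not uniformly integrable. By the subsequence splitting lemma it contains a sequence $a_i+s_i$, where $a_i$ converges weakly and the $s_i$ have disjoint supports and norms bounded away from zero. By Mazur's theorem we may pass to convex combinations over successive blocks and assume that $a_i$ converges in norm. Normalized differences of consecutive terms then give $\psi_i\in E$ with $\|\psi_i\|_1=1$ and $\psi_i\to0$ in measure.

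Pass to a subsequence and choose sets $B_i$, with rapidly decreasing measures, such that the integral of $|\psi_i|$ is at most $2^{-i-1}$ both outside $B_i$ and over $\bigcup_{j>i}B_j$. The sets $A_i=B_i\setminus\bigcup_{j>i}B_j$ are disjoint, and the integral of $|\psi_i|$ outside $A_i$ is at most $2^{-i}$.

Fix $\psi_0\in E$ and $i_0\ge1$, and put
$$
\sigma_j=\psi_0+\sum_{i=i_0}^j\psi_i,\qquad \rho=|\psi_0|+\sum_{i\ge1}|\psi_i|\,1_{[0,T]\setminus A_i}\in L^1 .
$$
Every $t$ lies in at most one $A_i$, so $\sigma_j$ converges almost everywhere to a finite function $\sigma$. For $i\ge i_0$ we have $|\sigma-\psi_i|\le\rho$ on $A_i$. Summing over $i$ shows that $\sigma\notin L^1$.

Take $b=K\beta(\sigma)$, and suppose that the maximum principle holds for this $b$. Since $|\beta(\sigma)|<1$, Lemma 1 gives $\psi\in E$ such that $e=\beta(\sigma)-\beta(\psi)$ satisfies $Ke=0$. Hence
\begin{equation}\label{orth}
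\int e\cdot(\sigma_j-\psi)\,dt=0\qquad\text{for all }j\ge i_0 .
\end{equation}
We have $|e|\le2$ and $e\cdot(\sigma-\psi)\ge0$. On $A_{i_0}\cup\dots\cup A_j$ we have $|\sigma_j-\sigma|\le\rho$, so the integrand in (\ref{orth}) is at least $-2\rho$. Outside this set $|\sigma_j|\le\rho$, so the integrand is at least $-2\rho-2|\psi|$. Therefore Fatou's lemma applies and gives
$$
\int(\beta(\sigma)-\beta(\psi))\cdot(\sigma-\psi)\,dt\le0 .
$$
By strict monotonicity $\sigma=\psi$. This contradicts $\sigma\notin L^1$, so statement 3 fails for this $b$.

It remains to prove density. As $i_0\to\infty$ we have $\sigma\to\psi_0$ almost everywhere, so $K\beta(\sigma)\to K\beta(\psi_0)$ uniformly. Now let $Kw$, $|w|\le1$, be any feasible right-hand side. The continuous functional
$$
\psi\mapsto\int\bigl(w\cdot\psi-\sqrt{1+|\psi|^2}\bigr)dt
$$
is bounded above on $E$ and has the G\^ateaux derivative $Q(w-\beta(\psi))$. By Ekeland's principle this derivative has arbitrarily small norm at a suitable $\psi_0$. The rows of $k$ are bounded in $E$, so $K\beta(\psi_0)$ is then uniformly close to $Kw$. \hfill$\square$

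\medskip
\textbf{Proof of the Statement.} The functions (\ref{kappa}) form a dense subspace of $E$, which proves the first assertion.

Let $\dim E=\infty$. With the uniform norm, $E\cap C$ is an infinite-dimensional Banach space. The operator $\kappa\mapsto\int k(\tau,\cdot)^\top d\kappa(\tau)$ maps measures into this space and is compact. So it omits some $\phi\in E\cap C$. Take $b=K\beta(\phi)$. The continuous control $(\phi,1)/\sqrt{1+|\phi|^2}$ maximizes $v_0+\phi\cdot v$ pointwise, hence it is optimal. By Lemma 1, any normalized multiplier $\psi$ satisfies
$$
\int(\beta(\psi)-\beta(\phi))\cdot(\psi-\phi)\,dt=0 .
$$
So $\psi=\phi$. \hfill$\square$

\medskip
\textbf{Proof of Theorem 2.} The relations (\ref{adj}) and (\ref{max}) were obtained for an arbitrary kernel. Let $\psi$ be the measure on $\Delta$ that represents the restriction of $\Psi Q$ to $C(\Delta;\R^d)$. This space is separable, so Goldstine's theorem gives property 1.

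The functions $w^*$ and $g_x[x^*,P^*]$ are continuous on $\Delta$. Therefore (\ref{adj}) is property 2. The inequality (\ref{max}) for the regimes (\ref{theta}) with $\theta\in C(\Delta)$ is property 3.

We must show that the restriction has not destroyed nontriviality. Suppose that $\lambda_0,\mu,\lambda$ and $\psi$ all vanish. Then $H=0$, and (\ref{max}) with $P'=P^0+Sy$ gives
$$
\Psi Qy\le\Psi Q\bigl(w^*-g[x^*,P^0]\bigr)
$$
for all small $y\in L^\infty$. The function $w^*-g[x^*,P^0]$ is continuous on $\Delta$, so the right side is its integral against $\psi$, which is zero. Hence $\Psi Q=0$. Since $Q$ is onto, $\Psi=0$, a contradiction.

Finally, let (R) hold. By Helly's theorem we may assume that the primitives of the sequence in property 1 converge at every point. By (R) the sequence then converges to an element of $E$ when tested against step functions. By uniform approximation the same holds on $C(\Delta;\R^d)$. Thus $\psi\in E$, and properties 2 and 3 give $\lambda\in L^1$ and (\ref{MP}). \hfill$\square$

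\medskip
\textbf{Proof of Theorem 3.} If $\Lambda$ is not a $\Lambda(1)$ set, Theorem 1 gives a problem (\ref{test}) whose optimal ordinary control violates the maximum principle. Conversely, let $E$ be reflexive.

\textit{Step 1: continuity in measure.} The unit ball of $E$ and the set $\{h(\tau,\cdot)\}$ are uniformly integrable. Hence for every $M$
\begin{equation}\label{ui}
\sup\{\|\Lo y\|:\ \|y\|_\infty\le M,\ \|y\|_1\le\delta\}\to0\qquad(\delta\to0).
\end{equation}

\textit{Step 2: the spectrum has density zero.} Suppose that $\Lambda$ contains a progression $\{a+qj:|j|\le n\}$ of positive integers. Let $G_n$ be the Fej\'er kernel of degree $n$ with mean $1$. The function $\cos(at)G_n(qt)$ belongs to $E$. Its norm is at most $2\pi$ and at least $\int\cos^2(at)G_n(qt)\,dt\ge\pi$. As $n\to\infty$ such functions tend to zero in measure, which contradicts uniform integrability. So the progressions in $\Lambda$ have bounded length, and $\Lambda$ has density zero by Szemer\'edi's theorem \cite{Sz}.

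\textit{Step 3: switching frequencies.} By Step 2 we can choose integers $N_i\to\infty$ such that $jN_i+j'\notin\Lambda$ whenever $1\le|j|\le i$ and $|j'|\le i$. We claim that
\begin{equation}\label{osc}
\Lo\bigl(\chi(N_it)\,y(t)\bigr)\to0
\end{equation}
for all $y\in L^\infty$ and all bounded $2\pi$-periodic $\chi$ with mean zero. The products tend to zero weak$^*$, which settles the first three components of $\Lo$. If $\chi$ and $y$ are trigonometric polynomials, then for large $i$ the spectrum of the product misses $\Lambda$, and $Q$ annihilates it. In general we replace $\chi$ and $y$ by their Fej\'er means. The error in the product is bounded, and it is small in $L^1$ uniformly in $i$. So (\ref{ui}) gives (\ref{osc}).

\textit{Step 4: the multiplier rule.} Let $Z$ be the set of pairs $(x,u)$ with $x\in C$ and $u$ an ordinary control. It is complete in the metric
$$
\|x-x'\|_\infty+\operatorname{mes}\{t:u(t)\ne u'(t)\},
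$$
see \cite{Ek}. Define $\F$ and $D(z)$ as before, with $P=\delta_u$. The verification of (c) did not use optimality and is unchanged.

Compare the elements of (\ref{D}) at $z$ and at $z^*$ that correspond to the same $\xi$ and $P'$. Their difference is the image under $\Lo$ of a function that is uniformly bounded on $\{u\ne u^*\}$ and uniformly small elsewhere as $z\to z^*$. So (\ref{ui}) gives (b). It gives the continuity of $\F$ in the same way.

To prove (a), fix $\xi$, $P'$ and $s$, and put $x'=x+s\xi$. It suffices to find a control $u_s$ with $\operatorname{mes}\{u_s\ne u\}\le2\pi s$ and
\begin{equation}\label{chat}
\bigl\|\F(x',\delta_{u_s})-\F\bigl(x',(1-s)\delta_u+sP'\bigr)\bigr\|\le s^2 .
\end{equation}
Partition $V$ into finitely many Borel sets of small diameter, and move the mass of $P'_t$ in each set to one of its points $v_\nu$. Then approximate the resulting weights in $L^1$ by step functions $\gamma_\nu\ge0$ with sum $1$. By (\ref{ui}) this changes the second term in (\ref{chat}) by less than $s^2/2$, if both approximations are fine enough.

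Fix an arc $\Gamma$ of length $2\pi s$. For each interval $J$ on which the weights are constant, divide $\Gamma$ into arcs $\Gamma_{J\nu}$ of lengths $2\pi s\gamma_\nu$. Put $u_s(t)=v_\nu$ if $t\in J$ and $N_it\in\Gamma_{J\nu}$ modulo $2\pi$. Put $u_s(t)=u(t)$ otherwise. Then $\operatorname{mes}\{u_s\ne u\}\le2\pi s$. The remaining difference in (\ref{chat}) is the image under $\Lo$ of the finite sum
$$
\sum_{J,\nu}\bigl(1_{\Gamma_{J\nu}}(N_it)-s\gamma_\nu\bigr)\,1_J(t)\,\bigl(\varphi(t,x'(t),v_\nu)-\varphi(t,x'(t),u(t))\bigr).
$$
By (\ref{osc}) its norm is less than $s^2/2$ for large $i$. This proves (a).

Lemma 3 now yields (\ref{adj}) and (\ref{max}) with $\Psi\in E$, and (\ref{MP}) follows as in Theorem 1. \hfill$\square$

\medskip
\textbf{Proof of Lemma 2.} Let $\psi_i$ be as in (R). A subsequence converges weak$^*$ on the circle to a measure $\omega$ with spectrum in $\Lambda$. Let $\omega_s$ be its singular part.

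Take $j=2^ae$ with $e$ odd, of either sign. All members of the class $j+2^{a+2}\mathbb Z$ have odd part congruent to $e$ modulo $4$. The odd parts of positive elements of $\Lambda$ are congruent to $1$, and those of negative elements to $3$. So the class meets $\Lambda$ only in numbers of one sign. By the F. and M. Riesz theorem, the projection of $\omega$ to the frequencies of this class is absolutely continuous.

This projection is a finite linear combination of translations, so it preserves both absolute continuity and singularity. It must therefore annihilate $\omega_s$, and $\hat\omega_s(j)=0$. As $j\ne0$ was arbitrary, $\omega_s$ is a multiple of Lebesgue measure and hence zero. Thus $\omega$ has a density $\psi\in E$.

Finally,
$$
\int_0^s\psi_i\,dt=\hat\psi_i(0)\,s+\sum_{j\in\Lambda\setminus\{0\}}\hat\psi_i(j)\,\frac{e^{\mathrm{i}js}-1}{\mathrm{i}j}.
$$
Since $\sum_{j\in\Lambda\setminus\{0\}}1/|j|<\infty$, the right side converges along the subsequence to $\int_0^s\psi\,dt$ by dominated convergence. \hfill$\square$

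\end{document}
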